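\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Decomposing Bimatrix Games by Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Pauly compute a Nash equilibrium of a bimatrix game with $S$ entries by splitting it into sums and products. Their time bound is $O(S^2f(\lambda))$, where $\lambda$ is the size of the largest piece passed to an external solver and $f$ bounds the time that solver takes. We give a short proof of this result. One lemma on block games handles both operations, and one telescoping sum handles the running time. With arithmetic at unit cost, the proof gives the sharper bound $O(S^{3/2}+Sf(\lambda))$ for the same algorithm.
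\end{abstract}

\section{Introduction}
A bimatrix game $G=(A,B)$ is an $n\times m$ matrix of payoff pairs $G_{ij}=(A_{ij},B_{ij})$, and its \emph{size} is $nm$. One player chooses a probability vector $x$ on the rows, the other a probability vector $y$ on the columns, and the resulting payoff is $(x^\top Ay,\,x^\top By)$. The pair $(x,y)$ is a (Nash) \emph{equilibrium} if no entry of $Ay$ exceeds $x^\top Ay$ and no entry of $x^\top B$ exceeds $x^\top By$.

Computing an equilibrium is PPAD-complete \cite{cdt}, which motivates the search for fixed-parameter tractable algorithms \cite{df}. Jiang and Pauly \cite{jp} obtained one from the \emph{products} of games introduced in \cite{pauly} and the \emph{sums} introduced in \cite{thesis}. Their algorithm splits a game of size $S$ for as long as it can, and passes the irreducible pieces to an external solver. If the largest of these pieces has size $\lambda$, and the solver needs time at most $f(k)$ on games of size at most $k$, then it finds an equilibrium in time $O(S^2f(\lambda))$.

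The only earlier proof we know is theirs, and it treats the two operations separately. Correctness is argued in \cite{jpfull}, by expanding a fourfold sum for products and by a contradiction in four cases for sums. The time bound in \cite{jp} comes from comparing two recurrences.

Here we derive both combination rules from one lemma with a one-line proof: if the blocks of a game can be solved consistently, then each block may be replaced by its payoff. In place of the recurrences, we charge each call of the algorithm to the decrease it causes in $(\text{size})^{3/2}$. This gives $O(S^{3/2}+Sf(\lambda))$ (Theorem~\ref{thm:main}). The algorithm, its two tests and the parameter $\lambda$ are those of \cite{jp}. Arithmetic operations and comparisons have unit cost, as they implicitly do there.

The idea of collapsing blocks is old. Gale, Kuhn and Tucker \cite{gkt} studied reductions of partitioned zero-sum games. Closest to our lemma is the technique of Conitzer and Sandholm \cite{cs}, who solve a suitable subgame of a bimatrix game and replace it by one row and one column. The same principle appears as composition-consistency of tournament solutions \cite{lll}, where it also leads to fixed-parameter algorithms \cite{bbs}, and the case of identical blocks occurs in \cite{fried}. The view of a sum as matching pennies played for two subgames is already the motivation given in \cite{jp}. Our contribution is to treat both operations by this one principle, and to simplify and sharpen the time analysis. No outside result is used in the proof.

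\section{Blocks, Products and Sums of Games}
In a game cut into blocks, each player can be thought of as choosing first a group of strategies and then a member of that group. In products and sums, the second choice can be settled without knowing the opponent's group. This rests on two evident facts. \emph{Shifting} a game, that is, adding one pair to all its entries, does not change its equilibria. In a constant game, every pair of strategies is an equilibrium.

\subsection{Blocks}
\begin{lemma}\label{lem:block}
Let $G=(A,B)$ be cut into blocks $(A^{ij},B^{ij})$, where $1\le i\le k$ and $1\le j\le l$. Let $x^1,\dots,x^k$ and $y^1,\dots,y^l$ be such that, for all $i$ and $j$, the pair $(x^i,y^j)$ is an equilibrium of block $(i,j)$, with payoff $(\bar A_{ij},\bar B_{ij})$. If $(p,q)$ is an equilibrium of the \emph{quotient game} $(\bar A,\bar B)$, then
\[
x=(p_1x^1,\dots,p_kx^k),\qquad y=(q_1y^1,\dots,q_ly^l)
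\]
is an equilibrium of $G$.
\end{lemma}

\begin{proof}
Against $y$, row $r$ of the $i$th group earns
\[
\sum_j q_j\,(A^{ij}y^j)_r\;\le\;\sum_j q_j\,\bar A_{ij}\;\le\;p^\top\bar Aq\;=\;x^\top Ay,
\]
by the equilibrium conditions in the blocks and in the quotient, respectively. The same argument applies to the columns and $B$.
\end{proof}

Below, $G^1=(A^1,B^1)$ and $G^2=(A^2,B^2)$ are games of shapes $n_1\times m_1$ and $n_2\times m_2$. The definitions are those of \cite{jp}, written in block form.

\subsection{Products}
\begin{definition}
The \emph{product} $G^1\times G^2$ consists of $n_1\times m_1$ blocks, where block $(i,j)$ is $G^2$ shifted by $G^1_{ij}$.
\end{definition}

\begin{corollary}\label{cor:product}
If $(p,q)$ is an equilibrium of $G^1$ and $(u,v)$ is an equilibrium of $G^2$, then $\big((p_1u,\dots,p_{n_1}u),\,(q_1v,\dots,q_{m_1}v)\big)$ is an equilibrium of $G^1\times G^2$.
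\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:block} with all $x^i=u$ and all $y^j=v$. The quotient is a shift of $G^1$.
\end{proof}

\subsection{Sums}
\begin{definition}
Let $K$ be larger than the absolute value of every payoff in $G^1$ and $G^2$. The \emph{sum} of $G^1$ and $G^2$ via $K$ is the following game, whose off-diagonal blocks are constant:
\[
G^1+G^2=\begin{pmatrix}G^1&(K,-K)\\(K,-K)&G^2\end{pmatrix}.
\]
\end{definition}

\begin{corollary}\label{cor:sum}
For $i=1,2$, let $(x^i,y^i)$ be an equilibrium of $G^i$ with payoff $(P^i,Q^i)$. Let $p$ and $q$ be the probability vectors proportional to the positive vectors $(K+Q^2,\,K+Q^1)$ and $(K-P^2,\,K-P^1)$. Then $\big((p_1x^1,p_2x^2),\,(q_1y^1,q_2y^2)\big)$ is an equilibrium of $G^1+G^2$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:block} applies because the off-diagonal blocks are constant. In the $2\times2$ quotient, row $i$ earns $K-q_i(K-P^i)$ and column $i$ earns $-K+p_i(K+Q^i)$. Neither depends on $i$, so $(p,q)$ is an equilibrium of the quotient.
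\end{proof}

\section{Examples}\label{sec:examples}
The examples in this section are not needed for the proof. For zero-sum games we display only $A$. Consider first
\[
\begin{pmatrix}0&3\\6&0\end{pmatrix}\times\begin{pmatrix}0&2\\2&0\end{pmatrix}
=\left(\begin{array}{cc|cc}0&2&3&5\\2&0&5&3\\\hline 6&8&0&2\\8&6&2&0\end{array}\right),
\qquad \bar A=\begin{pmatrix}1&4\\7&1\end{pmatrix}.
\]
Uniform play solves every block and gives the quotient $\bar A$. Its equilibrium $p=(\frac23,\frac13)$, $q=(\frac13,\frac23)$ lifts to $x=(\frac13,\frac13,\frac16,\frac16)$, $y=(\frac16,\frac16,\frac13,\frac13)$.

Next, take the sum of the $1\times1$ games $(0,0)$ and $(0,1)$ via $K=2$:
\[
\begin{pmatrix}(0,0)&(2,-2)\\(2,-2)&(0,1)\end{pmatrix}.
\]
Corollary~\ref{cor:sum} gives $x=(\frac35,\frac25)$ and $y=(\frac12,\frac12)$. The formula printed in \cite[Theorem~7]{jp} has $K-Q^i$ where we have $K+Q^i$. This is a sign slip: it would give $x=(\frac13,\frac23)$, against which the two columns earn $-\frac43$ and $0$.

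Finally, decompositions are not unique. Let $M$ be the sum of two $1\times1$ zero games via $K=1$, and let $Z$ be the $1\times2$ zero game. Then $M\times Z=Z+Z$ is both a product and a sum, contrary to a remark in \cite{jp}. Also, $Z\times M$ is unchanged if we shift $Z$ by $(-1,-1)$ and $M$ by $(1,1)$, but the shifted $M$ is neither a sum nor a product of smaller games. We therefore keep the definition of $\lambda$ from \cite[Section~4]{jp}, which refers to the pieces that the algorithm actually produces.

\section{The algorithm}
Given a game $G$, the algorithm of Jiang and Pauly carries out the first applicable step:
\begin{enumerate}
\item If $G$ is a sum, solve the summands recursively and apply Corollary~\ref{cor:sum}.
\item If $G$ is a product of two smaller games, solve the factors recursively and apply Corollary~\ref{cor:product}.
\item Pass $G$ to the external solver.
\end{enumerate}
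In step 2, the shapes of the factors may be tried in any order, and any linear-time rule may be used to move a shift from one factor to the other.

\begin{theorem}\label{thm:main}
Suppose that the external solver finds an equilibrium of any game of size at most $k$ in time at most $f(k)$, where $f(k)\ge1$. Let the input have size $S$, and let $\lambda$ be the largest size of a game that reaches step 3. With arithmetic and comparisons at unit cost, the algorithm finds an equilibrium in time
\[
O\big(S^{3/2}+Sf(\lambda)\big),
\]
and in particular in time $O(S^2f(\lambda))$.
\end{theorem}

\begin{proof}
Correctness follows from Corollaries~\ref{cor:product} and~\ref{cor:sum} by induction on the size.

Consider a call on an $n\times m$ game $G=(A,B)$ of size $s$. If $G$ is a sum, then $K=A_{1m}$, and $m_1$ and $n_1$ count the entries other than $K$ in the first row and the first column of $A$. So there is one candidate, and it is checked in time $O(s)$. Next, $G$ is a product with an $r\times c$ second factor exactly when $r\mid n$, $c\mid m$, and cutting $G$ into $r\times c$ blocks yields only shifts of the upper left block. The matrix of these shifts and that block are then factors. This check takes time $O(s)$, and there are at most $2\sqrt n\cdot2\sqrt m=4\sqrt s$ pairs of divisors to try. Applying either corollary takes time $O(s)$, including the evaluation of payoffs. Hence the call's own work, without recursive calls and the solver, is $O(s)$ if $G$ is a sum and $O(s^{3/2})$ otherwise.

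Let $s_1,s_2$ be the sizes of the two components, with $s_1=s_2=0$ in step 3, and put
\[
\delta=s^{3/2}-s_1^{3/2}-s_2^{3/2}.
\]
If $G$ is a sum, its off-diagonal blocks meet every row and every column, so they contain at least $\max(n,m)\ge\sqrt s$ entries. Thus $\delta\ge\sqrt s\,(s-s_1-s_2)\ge s$. Otherwise $s_1,s_2\le s/2$, and $\delta\ge(1-1/\sqrt2)\,s^{3/2}$. Either way, the call's own work is $O(\delta)$. The sum of $\delta$ over all calls telescopes to $S^{3/2}$.

In both cases we also have $s_1+s_2\le s$. So the games that reach step 3 have total size at most $S$, and the solver is called at most $S$ times.
\end{proof}

\section{Further remarks}
The proof is now complete. We add two observations that it does not use.

First, the unit-cost model conceals no exponential growth of numbers. Suppose that the payoffs are $L$-bit integers, that factors are chosen as in the proof, and that the solver returns rational equilibria of polynomial length. Every game in the recursion is then a submatrix of the input, possibly with one input entry subtracted throughout. The first player's payoff in a combined equilibrium is
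\[
P^1+P^2\quad\text{for a product},\qquad \frac{K^2-P^1P^2}{2K-P^1-P^2}\quad\text{for a sum},
\]
and the second player's is obtained by substituting $Q^i$ for $P^i$ and $-K$ for $K$. If $P^i=a_i/b_i$, either expression is a quotient of two bilinear forms in $(a_1,b_1)$ and $(a_2,b_2)$ with $O(L)$-bit coefficients. So each call at most adds the bit lengths of the two payoffs, plus $O(L)$. There are fewer than $2S$ calls, so all payoffs have polynomial length, as do the weights in Corollary~\ref{cor:sum}. Each probability is a product of at most one weight or solver probability per call. The work outside the solver is therefore polynomial in the bit model as well.

Second, Jiang and Pauly also show how to pass from an equilibrium of a compound game to one of a component \cite[Theorem~3, Lemma~5, Theorem~6]{jp}. The algorithm never needs this direction. For completeness we include a condensed form of their argument from \cite{jpfull}.

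\begin{proposition}
Let $(x,y)$ be an equilibrium of $G$. If $G=G^1\times G^2$, the total weights of $x$ and $y$ on the groups of rows and columns form an equilibrium of $G^1$. If $G=G^1+G^2$, both players give positive weight to both summands, and the normalized restrictions of $x$ and $y$ to $G^1$ form an equilibrium of $G^1$.
\end{proposition}

\begin{proof}
In a sum, if $y$ is confined to one summand, then $x$ is confined to the other. If $x$ is confined to one summand, then $y$ is confined to the same one. Together these implications rule out both situations.

Let $(x^1,y^1)$ be the claimed equilibrium. In a product, row $r$ of group $i$ earns $(A^1y^1)_i$ plus a term independent of $i$. In a sum, row $i\le n_1$ earns $t(A^1y^1)_i+(1-t)K$, where $t>0$ is the weight of $y$ on $G^1$. Since $x$ uses only best responses, in both cases $x^1$ uses only rows that maximize $(A^1y^1)_i$. The columns are treated in the same way.
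\end{proof}

\end{document}
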